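\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ME}{\mathit{ME}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the possible overlap sets of even spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which sets can occur as the set of nonnegative overlaps between near maxima of a spherical mixed even spin model. For every non-quadratic even mixture and every external field, we prove that the gaps $(a_j,b_j)$ of this set obey a Blaschke condition $\sum_j(1-b_j)\le C$ with a universal constant. Conversely, every compact subset of $[0,1]$ that contains $1$ and has $k\ge1$ gaps with $\sum_j(1-a_j)\le c$ is exactly the overlap set of an even polynomial mixture in a suitable field. We also show that the smallest degree of an even mixture with $k$-step replica symmetry breaking, at zero temperature and zero field, is of order $k^2$. If odd interactions are allowed, then degree $2k+1$ suffices and the nonzero atoms of the Parisi measure can be placed anywhere.
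\end{abstract}

\section{Introduction and main results}

This paper concerns the distances between the highest points of an isotropic Gaussian function on a sphere of large dimension. Auffinger and Chen \cite{AC} related these distances to the Parisi measure at zero temperature. They worked out three landscapes, in which the near maxima all lie close together, are pairwise parallel or orthogonal, or realize a whole interval of distances. How far can this list be extended? Can the distances be prescribed, and how large must the degree of the function be? We show that the hypothesis of even interactions made in \cite{AC} puts a universal limit on the list, and we construct examples that reach this limit up to constant factors.

We begin with the model. Let $S_N=\{\sigma\in\mathbb R^N:\|\sigma\|^2=N\}$ and $R_{1,2}=\sigma^1\cdot\sigma^2/N$. An \emph{even mixture} is a series
\[
\xi(s)=\sum_{n\in2\mathbb N}c_ns^n,\qquad c_n\ge0,\qquad \sum_n2^nc_n<\infty .
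\]
We do not normalize $\xi(1)$, as rescaling the energy changes none of the sets studied here. We exclude the quadratic model throughout, and we set
\[
p=p(\xi):=\min\{n\ge4:c_n>0\}.
\]
For $h\ge0$, the Hamiltonian is $H_N(\sigma)=X_N(\sigma)+h\sum_i\sigma_i$, where $X_N$ is centered Gaussian with covariance $N\xi(R_{1,2})$. By \cite{CS,JT1}, $N^{-1}\max H_N$ converges to
\begin{equation}\label{CS}
\ME=\min_\nu\frac12\Bigl(\int_0^1(\xi'(s)+h^2)\,\nu(ds)+\int_0^1\frac{ds}{\nu([s,1])}\Bigr).
\end{equation}
The minimum is over measures $\nu=\gamma(s)ds+\Delta\delta_1$ on $[0,1]$, where $\Delta>0$ and $\gamma\ge0$ is nondecreasing and right-continuous. It is attained at a unique $\nu_*$, whose density we call $\gamma_*$. The Parisi measure $\rho_*$ on $[0,1)$ is defined by $\rho_*([0,s])=\gamma_*(s)$. The model has $k$-step replica symmetry breaking ($k$RSB) if $\rho_*$ consists of exactly $k$ atoms. Put
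\[
\Gamma=(\operatorname{supp}\rho_*)\cup\{1\},\qquad s_*=\min\Gamma .
\]

For $\eta>0$ and $A\subset[-1,1]$, let $\p_N(\eta,A)$ be the probability that some $\sigma^1,\sigma^2\in S_N$ satisfy $R_{1,2}\in A$ and $H_N(\sigma^1),H_N(\sigma^2)>N(\ME-\eta)$. The \emph{overlap set} of the model is the compact set
\[
\Sigma=\Bigl\{u\in[0,1]:\lim_{N\to\infty}\p_N\bigl(\eta,(u-\varepsilon,u+\varepsilon)\bigr)=1\text{ for all }\varepsilon,\eta>0\Bigr\}.
\]
Theorems 1 and 2 of \cite{AC} give $\Gamma\subset\Sigma$. A \emph{gap} of a compact set $S$ is a nonempty open interval that misses $S$ and has both endpoints in $S$. We list gaps in increasing order. In a $k$RSB model, $\Gamma$ has $k$ gaps. The letters $C,c$ stand for positive universal constants, which may change from line to line.

\subsection{A constraint on all even mixtures}

Our first result holds whatever the form of replica symmetry breaking.

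\begin{theorem}[Blaschke condition]\label{thm1}
Let $\xi$ be an even mixture, let $h\ge0$, and let $S$ be either $\Sigma$ or $\Gamma$. Then $S$ has finitely many gaps $(a_1,b_1),\dots,(a_k,b_k)$, and the following hold.
\begin{itemize}
\item[$(i)$] $\displaystyle\sum_{j=1}^k(1-b_j)\le \frac Cp$.
\item[$(ii)$] If $\xi$ is a polynomial of degree $P$, then $k\le C\sqrt{P/p}$.
\end{itemize}
\end{theorem}

Since $1-R_{1,2}=\|\sigma^1-\sigma^2\|^2/2N$, part $(i)$ says that the squared distances at which the hierarchy of near maxima has gaps are summable, uniformly over all even models. For example, at most $C/\varepsilon$ gaps lie below $1-\varepsilon$, and for large $k$ no even model has the overlap set $\{0,1/k,2/k,\dots,1\}$.

\subsection{Landscapes with prescribed overlaps}

The next theorem is a converse. It allows any arrangement of points and intervals, and it fixes their endpoints exactly.

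\begin{theorem}[Prescribed overlap sets]\label{thm2}
Let $p\ge4$ be even. Let $S\subset[0,1]$ be a compact set that contains $1$ and has $k\ge1$ gaps $(a_j,b_j)$, with
\begin{equation}\label{small}
\sum_{j=1}^k(1-a_j)\le\frac1{400\,p}.
\end{equation}
Then there exist an even polynomial mixture $\xi$, with $p(\xi)=p$ and degree at most $Cpk^2$, and a field $h\ge0$, such that $\Sigma=\Gamma=S$. Here $h=0$ if and only if $0\in S$.
\end{theorem}

Because $a_{j+1}\ge b_j$, Theorem \ref{thm1} gives $\sum_{j\ge2}(1-a_j)\le C/p$. Thus the necessary and the sufficient condition differ only in the constant and in the term of the first gap. That term cannot be added to the necessary condition, since $a_1=0$ in the pure $p$-spin model with $h=0$. We do not determine the best constants. For $k$RSB at zero field the first gap again starts at $0$, and this case has its own construction.

\begin{theorem}[$k$RSB at zero field]\label{thm3}
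There is a universal constant $c_*>0$ with the following property. If $0<u_1<\dots<u_k=1$ and $\sum_j(1-u_j)\le c_*$, then some even polynomial mixture of degree at most $Ck^2$ satisfies, for $h=0$,
\[
\Sigma=\Gamma=\{0,u_1,\dots,u_k\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
$(i)$ For every $k\ge1$, the smallest degree of an even mixture that is $k$RSB at $h=0$ lies between $ck^2$ and $Ck^2$.

$(ii)$ Let $4\le p\le P$ be even. The largest number of gaps of $\Sigma$, over all $h\ge0$ and all even mixtures with $p(\xi)=p$ and degree at most $P$, lies between $c\sqrt{P/p}$ and $C\sqrt{P/p}$.
\end{corollary}

The corollary follows at once from the three theorems. When $P/p$ is bounded, the pure $p$-spin model supplies the lower bound in $(ii)$.

Both parts of Theorem \ref{thm1} fail without evenness. Remark \ref{odd} shows that any finite set $\{0,u_1,\dots,u_k\}$ with $u_k=1$ is the set $\Gamma$ of a mixture of degree $2k+1$ with odd terms.

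\subsection{The range of the orthogonal structure}

For a class of 1RSB mixtures, \cite[Theorem 6]{AC} shows that near maxima are nearly parallel or nearly orthogonal. We can say exactly how much of this statement extends to all even mixtures without a quadratic term. Let
\[
L(s)=-\log(1-s)-s=\sum_{n\ge2}\frac{s^n}n .
\]
The function $sL'(s)/L(s)$ increases strictly from $2$ to $\infty$ on $(0,1)$. Let $q_p$ be the point at which it equals $p$. For instance, $q_4\approx0.80$.

\begin{proposition}\label{orth}
Assume $h=0$.
\begin{itemize}
\item[$(i)$] Let $\xi$ be an even mixture with $c_2=0$. For every $\varepsilon>0$ there exist $\eta,K>0$ such that $\p_N(\eta,\{u:\varepsilon\le|u|\le q_p\})\le Ke^{-N/K}$ for all $N\ge1$.
\item[$(ii)$] For every even $p\ge4$ and every $\theta\in(q_p,1)$, there is an even mixture with $c_2=0$ and $p(\xi)=p$ for which $\Sigma$ meets $(q_p,\theta)$.
\end{itemize}
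\end{proposition}

\subsection{Earlier work and ideas of the proof}

Jagannath and Tobasco \cite{JT1,JT2} discovered that the form of the Parisi measure is governed by the sign changes of $(1/\sqrt{\xi''})''$, that is, by the zeros of
\[
W=3(\xi''')^2-2\xi''\xi''''.
\]
They deduced that each model has finitely many gaps. Zhou \cite{Z} showed that a mixture with $n$ terms has at most $n$ steps. In terms of the degree $P$, both results give bounds that are linear in $P$. We know of no earlier sublinear bound, and of no earlier bound like Theorem \ref{thm1}$(i)$.

As for examples, Talagrand \cite{T} built spherical models with many separated ranges of overlaps. Exact 2RSB and 3RSB examples at zero temperature are due to Auffinger and Zeng \cite{AZe} and Zhou \cite{Z}, and Auffinger and Zhou \cite{AZh} classified the mixtures with two terms. For Ising spins at positive temperature, Aronow and Lopatto \cite{AL} recently obtained $k$RSB for every $k$ by repeatedly adding an interaction of much higher degree. These constructions neither prescribe the support nor bound the degree in terms of $k$.

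Our proof of Theorem \ref{thm1} starts from the rule of signs of \cite{JT1} and counts the zeros of $W$ with Jensen's formula. The analytic models are the result of Shapiro and Shields \cite{SS} on the zeros of Bergman functions along a radius, and the bound of Borwein, Erd\'elyi and K\'os \cite{BEK} of order $\sqrt n$ on the zeros in $[0,1]$ of polynomials with restricted coefficients. The main difficulty is uniformity in $\xi$. The function $W$ vanishes identically when $\xi''=(a-s)^{-2}$, so positivity of the coefficients gives no lower bound on it. We attach a length scale to each mixture, show that all gaps end within that scale of $1$, and use evenness to bound $W$ from below there.

For Theorem \ref{thm2}, we prescribe $(1/\sqrt{\xi''})''$ to be essentially a Blaschke product. Condition \eqref{small} keeps the coefficients of $\xi$ positive, and a fixed point argument moves the zeros until the gaps have the required endpoints. For Theorem \ref{thm3}, we approximate $L$ from below by an even function. The splitting into even and odd parts used there is borrowed from Newman's approximation of $|x|$ \cite{N}.

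\section{The optimality criterion and the RSB bound}

We recall the facts that we need about \eqref{CS}, and we use them to locate $\Sigma$. An admissible measure $\nu$ is determined by $D(s)=\nu([s,1])$, which may be any positive, continuous, nonincreasing, concave function on $[0,1]$. The density $\gamma$ is minus its right derivative. Set
\begin{equation}\label{g}
g(s)=\int_s^1(t-s)\Bigl(\frac1{D(t)^2}-\xi''(t)\Bigr)dt .
\end{equation}
Equivalently, $g''=D^{-2}-\xi''$ and $g(1)=g'(1)=0$. The next lemma is \cite[Theorem 2]{CS}. It also holds in the presence of odd terms; see \cite{JT1} and \cite[Lemma 2.2]{HS}.

\begin{lemma}\label{crit}
The measure $\nu$ is the minimizer in \eqref{CS} if and only if $g'(0)=-h^2$, $g\ge0$ on $[0,1]$, and the measure induced by $\gamma$ is carried by $\{g=0\}$.
\end{lemma}

For the minimizer, let $T=\{s\in[0,1]:g(s)=0\}$, so that $\Gamma\subset T$. Since $g$ is nonnegative and $C^2$, with $g'(0)\le0=g'(1)$, we have
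\begin{equation}\label{contact}
g=g'=0\quad\text{and}\quad g''\ge0\qquad\text{on }T.
\end{equation}
If $h=0$, then $s_*=0$ by \cite[Proposition 1]{AC}, and $T\subset\Sigma$ by Huang and Sellke \cite[Corollary 1.7]{HS}. We use the latter inclusion only for Proposition \ref{orth}$(ii)$.

Next, write $\hat\nu(s)=\int_s^1\xi''(r)\nu(dr)$, fix $B_*=\hat\nu_*(0)+1/\nu_*([0,1])$, and put
\[
\mathcal P(\nu)=\frac{h^2}{B_*-\hat\nu(0)}+\int_0^1\frac{\xi''(s)\,ds}{B_*-\hat\nu(s)}+B_*-\int_0^1s\xi''(s)\,\nu(ds).
\]
Theorem 10 of \cite{AC} states that $\mathcal P(\nu_*)=2\ME$. Theorem 11 of \cite{AC}, with $\lambda=0$, is the following Guerra--Talagrand bound. Let $0<u<1$ and $\nu=\gamma(s)ds+\Delta\delta_1$. Suppose that $\gamma\ge0$ is right-continuous and nondecreasing on each of $[0,u)$ and $[u,1)$, that $\gamma(u-)\le2\gamma(u)$, and that $\hat\nu(0)<B_*$. Then
\begin{equation}\label{GT}
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\frac1N\e\max_{|R_{1,2}-u|<\varepsilon}\bigl(H_N(\sigma^1)+H_N(\sigma^2)\bigr)\le\mathcal P(\nu).
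\end{equation}
The argument of \cite[Theorem 6]{AC} now extends to every even mixture.

\begin{lemma}\label{sandwich}
For each $u\in[0,1]\setminus T$ there exist $\varepsilon,\eta,K>0$ such that $\p_N(\eta,(u-\varepsilon,u+\varepsilon))\le Ke^{-N/K}$ for all $N\ge1$. In particular, $\Gamma\subset\Sigma\subset T$.
\end{lemma}

\begin{proof}
For $u<s_*$ this is \cite[Theorem 2$(ii)$]{AC}. Let $s_*<u<1$, so that $\gamma_*(u)>0$. By Lemma \ref{crit}, $\int_0^xD^{-2}=\xi'(x)+h^2+g'(x)$. Hence we may define an increasing map $\varphi:[0,1]\to[0,1]$ by
\[
\int_0^{\varphi(r)}D^{-2}=\xi'(r)+h^2 .
\]
By \eqref{contact}, $\varphi$ fixes every point of $\Gamma$, so $\gamma_*(\varphi(r))=\gamma_*(r)$ for $r<1$. Also $\varphi'=\xi''D(\varphi)^2$. Since $\varphi(0)\le s_*$ and $D$ is constant on $[0,s_*]$, we have $\varphi(0)=h^2D(0)^2$. It follows that
\[
B_*-\hat\nu_*(r)=\frac1{D(\varphi(r))},
\]
because the two sides agree at $r=0$ and both have derivative $\xi''\gamma_*$.

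For small $t>0$, the measure $\nu_t=\nu_*+t1_{[s_*,u)}(s)ds$ is allowed in \eqref{GT}. By Fubini's theorem,
\begin{align*}
\frac d{dt}\mathcal P(\nu_t)\Big|_{t=0}&=\int_{s_*}^u\Bigl(h^2D(0)^2+\int_0^r\xi''D(\varphi)^2-r\Bigr)\xi''(r)\,dr\\
&=\int_{s_*}^u(\varphi(r)-r)\xi''(r)\,dr=A(s_*)-A(u),
\end{align*}
where
\[
A(r)=g(\varphi(r))+\bigl[\xi(\varphi(r))-\xi(r)-\xi'(r)(\varphi(r)-r)\bigr].
\]
The last equality follows by differentiating $A$ and using $g'(\varphi)+\xi'(\varphi)=\xi'$. We have $A(s_*)=0$. Both terms of $A(u)$ are nonnegative. By strict convexity of $\xi$, they vanish together only if $\varphi(u)=u$ and $g(u)=0$. Thus $A(u)>0$, and $\mathcal P(\nu_t)<2\ME$ for small $t$. Gaussian concentration of the maximum in \eqref{GT} finishes the proof.
\end{proof}

\section{Control of the gaps}

In this section we prove Theorem \ref{thm1}. We write
\[
F=\xi'',\qquad f=F^{-1/2},\qquad W=3F'^2-2FF'',
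\]
so that $f''=Wf^5/4$ on $(0,1]$. The function $F$ is even and nonconstant, it is analytic in $|z|<2$, and its Taylor coefficients are nonnegative.

\subsection{The scale of a mixture}

Let $s_0\in(0,1)$ maximize $(1-s)^4F'(s)$ over $[0,1]$. Set
\[
\ell=1-s_0,\qquad F_0=F(s_0),\qquad F_1=F'(s_0),\qquad M=F_0F_1/\ell .
\]
At the maximum, $F''(s_0)/F_1=4/\ell$. The monomials of $F'$ have degree at least $p-3$, and at most $P-3$ if $\xi$ has degree $P$. Therefore
\begin{equation}\label{ell}
\ell\le\frac4{p+1},\qquad\text{and}\qquad \ell\ge\frac4{P+1}\ \text{ if $\xi$ has degree $P$}.
\end{equation}
Since $n^2\le2n(n-1)$ for even $n$, the Cauchy--Schwarz inequality gives $F'^2\le2FF''$ on $[0,1]$. Hence $\ell F_1\le8F_0$.

\begin{lemma}\label{size}
$(i)$ For complex $|z|<1$, we have $|W(z)|\le280M\max\bigl(1,\ell/(1-|z|)\bigr)^8$.

$(ii)$ There is $s_1\in(0,1)$ such that $\ell\le1-s_1\le C\ell$ and $|W(s_1)|\ge cM$.
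\end{lemma}

\begin{proof}
$(i)$ Let $s\in[s_0,1)$ and $\Lambda=\ell/(1-s)$. The choice of $s_0$ gives $F'(s)\le F_1\Lambda^4$. By integration, $F(s)\le F_0+\ell F_1\Lambda^3/3\le4F_0\Lambda^3$. By convexity of $F'$,
\[
F''(s)\le\frac2{1-s}F'\Bigl(\frac{1+s}2\Bigr)\le\frac{32F_1}\ell\Lambda^5 .
\]
As the coefficients are nonnegative, these bounds hold for $|F'|$, $|F|$ and $|F''|$ on $|z|\le s$. The claim follows from $3F_1^2\le24M$.

$(ii)$ For $0\le t<s_0/\ell$, let $v(t)=f(s_0-\ell t)/f(s_0)$. Then $v(0)=1$, $v'(0)=\kappa:=\ell F_1/(2F_0)\in(0,4]$, and
\[
v''(t)=\frac\kappa2\,\frac{W(s_0-\ell t)}M\,v(t)^5 .
\]
Put $t_0=1024$ and $\delta^{-1}=2t_0(1+8t_0)^5$. Suppose that $|W(s_0-\ell t)|\le\delta M$ for all $t\le t_0$ in the domain of $v$. As long as $\kappa/2\le v'\le2\kappa$, we have $1\le v\le1+8t_0$, and the equation gives $|v'-\kappa|\le\kappa/4$. By continuity, these bounds hold for all such $t$.

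If $s_0/\ell\le t_0$, then $f$ is bounded near $0$ and $f'(0)\ne0$. This is impossible because $F$ is even. If $s_0/\ell>t_0$, then $F'=-2f'/f^3$ gives
\[
\frac{F'(s_0-\ell t_0)}{F_1}=\frac{v'(t_0)}{\kappa v(t_0)^3}\ge\frac1{2(1+8t_0)^3}>\frac1{(1+t_0)^4},
\]
which contradicts the choice of $s_0$. So $|W(s_1)|>\delta M$ at some $s_1=s_0-\ell t$ with $0\le t\le t_0$.
\end{proof}

In particular, $W$ is not identically zero. We now relate the gaps to $W$ and to the scale $\ell$. Part $(i)$ of the next lemma is a form of the rule of signs \cite[Theorem 1.13]{JT1}.

\begin{lemma}\label{gaps}
Let $S$ be compact with $\Gamma\subset S\subset T$, and let $(a_j,b_j)$, $j\le k$, be any $k$ of its gaps in increasing order.
\begin{itemize}
\item[$(i)$] The function $W$ has zeros $w_1<\dots<w_{k-1}$ with $a_j<w_j<b_{j+1}$.
\item[$(ii)$] We have $1-b_j\le C\ell$ for every $j$.
\end{itemize}
\end{lemma}

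\begin{proof}
$(i)$ On $[a_j,b_j]$ the function $D$ is affine, and $g''=D^{-2}-f^{-2}$ has the sign of $f-D$. By \eqref{contact}, $g''$ has integral zero over this interval and is nonnegative at its endpoints. It does not vanish identically there, since $W\not\equiv0$. Thus $f-D$ has a negative minimum at some $x_j\in(a_j,b_j)$, where
\begin{equation}\label{xj}
D(x_j)^{-2}<F(x_j),\qquad W(x_j)\ge0 .
\end{equation}
The function $f-D$ is negative at $x_j$ and $x_{j+1}$ and nonnegative at $b_j$, so it is not convex on $[x_j,x_{j+1}]$. As $-D$ is convex, $W$ is negative somewhere in $(x_j,x_{j+1})$. Hence $W$ has a zero $w_j\in[x_j,x_{j+1})$.

$(ii)$ Write $b=b_j$ and $x=x_j$. We may assume that $b<s_0$. We first bound $F_1$ from above. Let $s=1-\ell/2$. Since $g(b)=g'(b)=0$ and $g(s)\ge0$,
\[
\int_b^s(s-t)F(t)\,dt\le\int_b^s\frac{s-t}{D(t)^2}\,dt .
\]
On the left we use $F(t)\ge F_1(t-s_0)$ for $t\ge s_0$. On the right we use \eqref{xj} and the bound $D(t)\ge D(x)(1-t)/(1-x)$, which follows from concavity. We obtain
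\begin{equation}\label{up}
\frac{\ell^3F_1}{48}\le(1-x)^2F(x)\log\frac{2(1-x)}\ell .
\end{equation}

For a lower bound, let $n=xF''(x)/F'(x)$. This is the mean degree of the monomials of $F'$, weighted by their values at $x$. So $n\ge1$, and Jensen's inequality gives $F'(\theta x)\ge\theta^nF'(x)$ for $0<\theta<1$. The inequality $W(x)\ge0$ gives $F'(x)\ge\frac23nF(x)$. Take $\theta=1-1/(2n)$. Then $\theta^n\ge1/2$ and $1-\theta x\ge\max(1-x,1/(2n))$. By the choice of $s_0$,
\[
\ell^4F_1\ge(1-\theta x)^4F'(\theta x)\ge\tfrac16(1-x)^3F(x).
\]
Together with \eqref{up}, this shows that $X=(1-x)/\ell$ satisfies $X\le288\log(2X)$. Hence $X\le C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

By Lemma \ref{sandwich}, Lemma \ref{gaps} applies to both $\Sigma$ and $\Gamma$. Since $W$ has finitely many zeros in $[0,1]$, there are finitely many gaps. Fix a universal $C_1\ge1$ such that
\[
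I=\{s\in[0,1):1-s\le C_1\ell\}
\]
contains $s_1$ and every $b_j<1$. Let $Z$ be the set of zeros of $W$ in $I$. The points $w_2,\dots,w_{k-1}$ belong to $Z$, and $1-b_{j+1}\le1-w_j$. In view of \eqref{ell}, it suffices to prove that
\begin{equation}\label{goal}
\sum_{w\in Z}(1-w)\le C\ell,\qquad\text{and}\qquad |Z|\le C\sqrt{P\ell}\ \text{ if $\xi$ has degree $P$}.
\end{equation}

\textbf{Step 1: the sum.} Let $R=\min(C_1\ell,3/4)$, so that $3\ell/4\le R\le C_1\ell$. We work in the disc $z=1-R+R\zeta$, $|\zeta|\le1$, which touches the unit circle at $1$. The interval $I$ corresponds to a subset of $[-1/3,1)$, and $s_1$ corresponds to a point $\zeta_1\in[-1/3,1-1/C_1]$. Hence the harmonic measure $\omega$ of the boundary, seen from $\zeta_1$, has a density between $c$ and $C$ in the angle $\theta\in[-\pi,\pi]$. At $\zeta=e^{i\theta}$,
\[
1-|z|^2=2R(1-R)(1-\cos\theta)\ge c\ell\theta^2 .
\]
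So Lemma \ref{size}$(i)$ gives
\begin{equation}\label{bdry}
\log|W(z)/M|\le C+16\log(\pi/|\theta|).
\end{equation}
For $w\in Z$ with coordinate $\zeta$, the Green function of the disc satisfies
\[
\log\Bigl|\frac{1-\zeta_1\zeta}{\zeta-\zeta_1}\Bigr|\ge\frac{(1-\zeta_1^2)(1-\zeta^2)}{2(1-\zeta_1\zeta)^2}\ge c(1-\zeta)\ge c\,\frac{1-w}\ell .
\]
The Poisson--Jensen formula therefore yields
\begin{equation}\label{PJ}
\log\frac{|W(s_1)|}M+\frac c\ell\sum_{w\in Z}(1-w)\le\int\log\frac{|W|}M\,d\omega .
\end{equation}
The first term is at least $-C$ by Lemma \ref{size}$(ii)$, and the right side is at most $C$ by \eqref{bdry}. This proves the first half of \eqref{goal}.

\textbf{Step 2: the count.} Let $\tau=\sqrt{\ell/P}$. By \eqref{ell}, $\tau\le\ell\le4/5$. By Step 1, at most $C\ell/\tau$ points of $Z$ lie below $1-\tau$. Let $m$ be the number of the remaining ones.

On $|z|=1-\tau$ we have $|W|\le280M(\ell/\tau)^8$. Since $W$ has degree at most $2P$, on $|z|\le1+9\tau$ we get
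\[
|W|\le280M\Bigl(\frac\ell\tau\Bigr)^8\Bigl(\frac{1+9\tau}{1-\tau}\Bigr)^{2P}\le280M\Bigl(\frac\ell\tau\Bigr)^8e^{100P\tau}.
\]
Divide $W$ by the $m$ linear factors that vanish at the points of $Z\cap[1-\tau,1)$, and apply the maximum principle in $|z-1|\le9\tau$. Each factor has modulus at least $8\tau$ on the boundary of this disc, and at most $2\tau$ when $|z-1|\le\tau$. Consequently,
\[
\log|W(z)/M|\le C+8\log(\ell/\tau)+100P\tau-m\qquad\text{for }|z-1|\le\tau .
\]
This applies on the arc $|\theta|\le\tau/R$, whose harmonic measure is at least $c\tau/\ell$. In \eqref{PJ}, use this bound on the arc and \eqref{bdry} elsewhere. We find that
\[
m\le C(\ell/\tau+P\tau)=2C\sqrt{P\ell}.
\]
This gives the second half of \eqref{goal} and completes the proof. \qed

\section{Establishing prescribed landscapes}

In the proofs of Theorems \ref{thm2} and \ref{thm3}, we construct $\xi$, $h$ and $D$ that satisfy Lemma \ref{crit} and for which $\Gamma$ and $T$ both equal the given set. Lemma \ref{sandwich} then identifies $\Sigma$.

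\subsection{Proof of Theorem \ref{thm2}}

Put
\[
m=p-2,\qquad \mu=\frac m{m-1},\qquad \tau=\frac1{2000k},\qquad y(s)=(1-2\tau)s^m .
\]
With $\mathcal G\phi=\phi'+\mu y\phi''$, the chain rule reads
\begin{equation}\label{chain}
\frac{d^2}{ds^2}\phi(y(s))=(1-2\tau)m(m-1)s^{m-2}\,(\mathcal G\phi)(y(s)).
\end{equation}
We use two sets of parameters. The set $\mathcal Z$ consists of all $z=(z_1,\dots,z_{2k})$ such that $a_j\le z_{2j-1}\le z_{2j}\le b_j$ for each $j$. The set $\mathcal K$ consists of all analytic functions $\kappa$ on the unit disc that have real coefficients and satisfy $|\kappa|\le1/200$. With the topology of locally uniform convergence on $\mathcal K$, the product $\mathcal Z\times\mathcal K$ is compact and convex.

\textbf{Step 1: a family of positive series.} For $(z,\kappa)\in\mathcal Z\times\mathcal K$, let
\[
B(y)=\prod_{i=1}^{2k}\frac{y(z_i)-y}{1-y(z_i)y},\qquad B(y)+\kappa(y)=\sum_{n\ge0}A_ny^n .
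\]
By \eqref{small},
\[
1-B(0)\le\sum_i(1-y(z_i))\le4k\tau+2m\sum_j(1-a_j)\le0.007 .
\]
Since $|B|=1$ on the unit circle, $\|B-1\|_{H^2}^2=2-2B(0)\le0.014$. Hence $\|B+\kappa-1\|_{H^2}\le1/8$. Define
\[
\phi(y)=\sum_{n\ge0}\frac{A_n(1-y^{n+1})}{(n+1)(1+\mu n)},\qquad\text{so that}\qquad\mathcal G\phi=-(B+\kappa).
\]
Write $\phi=(1-y)(1+e(y))$, and let $\|\cdot\|_1$ denote the sum of the absolute values of the Taylor coefficients. The polynomial $(1+y+\dots+y^n)/(n+1)$ has norm $1$. By the Cauchy--Schwarz inequality,
\[
\|e\|_1\le|A_0-1|+\sum_{n\ge1}\frac{|A_n|}{n+1}\le\frac\pi{\sqrt6}\cdot\frac18<\frac16 .
\]
The norm is submultiplicative, so $\|(1+e)^{-2}-1\|_1\le(6/5)^2-1<1/2$. Multiplying by $(1-y)^{-2}=\sum_n(n+1)y^n$, we conclude that
\begin{equation}\label{pos}
\phi^{-2}=\sum_{n\ge0}E_ny^n\qquad\text{with}\qquad\tfrac12(n+1)\le E_n\le\tfrac32(n+1).
\end{equation}

\textbf{Step 2: truncation.} Let $J=C_2k^2$, where $C_2$ is a large universal integer, and let $E=\sum_{n\le J}E_ny^n$. Our mixture is defined by
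\[
\xi''(s)=E(y(s)),\qquad \xi(0)=\xi'(0)=0 .
\]
By \eqref{pos}, it is an even mixture with $p(\xi)=p$ and degree $2+mJ\le Cpk^2$. As before, $f=(\xi'')^{-1/2}$.

On $|y|\le1-\tau/2$ we have $|\phi|\le7/3$, and \eqref{pos} gives $|\phi^2E-1|\le C\tau^{-2}e^{-J\tau/4}$. For large $C_2$, the function $\tilde\phi=\phi\cdot(\phi^2E)^{-1/2}$ is therefore analytic there, and $f(s)=\tilde\phi(y(s))$. Let $\varepsilon=\mathcal G(\phi-\tilde\phi)$. By Cauchy's estimates,
\[
\mathcal G\tilde\phi=-(B+\kappa+\varepsilon),\qquad |\varepsilon|\le C\tau^{-4}e^{-J\tau/4}\quad\text{on }|y|\le1-\tau .
\]
The role of $\kappa$ is to make this error vanish at the zeros of $B$. Integrating over the circle $|t|=1-\tau$, define
\[
\kappa^\sharp(y)=-\frac1{2\pi i}\oint\frac{\varepsilon(t)}{B(t)}\,\frac{B(t)-B(y)}{t-y}\,dt,\qquad
V(y)=\frac1{2\pi i}\oint\frac{\varepsilon(t)\,dt}{B(t)(t-y)} .
\]
The function $\kappa^\sharp$ is analytic in a neighborhood of the closed unit disc. For $|y|<1-\tau$, Cauchy's formula gives $\kappa^\sharp+\varepsilon=BV$. The zeros of $B$ lie in $[0,1-2\tau]$, so each factor of $B$ has modulus at least $1/3$ on the contour. Hence $|\kappa^\sharp|$ on the unit circle and $|V|$ on $[0,1-2\tau]$ are both at most
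\[
C9^k\tau^{-5}e^{-J\tau/4}.
\]
Since $J\tau=C_2k/2000$, we may fix $C_2$ so that this is at most $1/200$ for all $k$. Both functions are real on the real axis, so $\kappa^\sharp\in\mathcal K$. Put
\[
Q(s)=(1-2\tau)m(m-1)s^{m-2}B(y(s))\bigl(1+V(y(s))\bigr).
\]
By \eqref{chain},
\begin{equation}\label{fQ}
f''=-Q\ \text{ on }[0,1]\qquad\text{whenever }\kappa=\kappa^\sharp .
\end{equation}

\textbf{Step 3: choice of the zeros.} Fix a gap $(a,b)=(a_j,b_j)$, and note that $a>0$. On $[a,b]$ we can write
\[
Q(s)=(s-z_{2j-1})(s-z_{2j})v(s),
\]
where $v$ is continuous on $[a,b]$ and positive on $(a,b)$. Let $D$ be the affine function that agrees with $f$ at $a$ and $b$. Then
\[
D^{-2}-\xi''=(f-D)\Omega,\qquad\text{where }\Omega=\frac{f+D}{(fD)^2}>0 .
\]
For $i=0,1$, let $U_i$ solve $U_i''=-s^i\Omega$ with $U_i(a)=U_i(b)=0$. Two integrations by parts give
\begin{equation}\label{parts}
\int_a^bs^i\bigl(D^{-2}-\xi''\bigr)ds=-\int_a^bf''U_i\,ds .
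\end{equation}

We claim that there is a unique monic quadratic $\Pi$ with
\begin{equation}\label{gauss}
\int_a^b\Pi\,v\,U_i\,ds=0\qquad(i=0,1),
\end{equation}
and that it has two distinct roots in $(a,b)$. First, $U_0>0$ on $(a,b)$ by concavity. If $U$ is a nontrivial linear combination of $U_0$ and $U_1$, then $U''$ has at most one zero. By Rolle's theorem, $U$ has at most one zero in $(a,b)$, counted with multiplicity. So for each $x\in(a,b)$, the function $U_0(x)U_1-U_1(x)U_0$ changes sign at $x$ and nowhere else. A nonzero polynomial with at most one sign change in $(a,b)$ thus has the same sign as some such $U$, and it cannot satisfy \eqref{gauss}. In particular, no nonzero affine function satisfies \eqref{gauss}. The linear system for the two lower coefficients of $\Pi$ is therefore invertible, and its solution changes sign twice. This proves the claim.

Let $z^\sharp_{2j-1}<z^\sharp_{2j}$ be the roots of $\Pi$. We have now defined a map $(z,\kappa)\mapsto(z^\sharp,\kappa^\sharp)$ from $\mathcal Z\times\mathcal K$ to itself. The coefficients $A_n$ are uniformly bounded and continuous in $(z,\kappa)$. Hence $\phi$ is continuous in $(z,\kappa)$ for the uniform norm, and all the later operations preserve continuity. By the Schauder--Tychonoff theorem, the map has a fixed point, which we use from now on.

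At this point, \eqref{fQ} shows that $f''<0$ on $S\setminus\{0\}$ and that $f''$ has exactly two zeros in each gap, both simple. By \eqref{parts} and \eqref{gauss},
\begin{equation}\label{moments}
\int_{a_j}^{b_j}\bigl(D^{-2}-\xi''\bigr)ds=\int_{a_j}^{b_j}s\bigl(D^{-2}-\xi''\bigr)ds=0\qquad(1\le j\le k).
\end{equation}

\textbf{Step 4: optimality.} Let $a_0=\min S$. Extend $D$ from the gaps to $[0,1]$ by setting $D=f$ on $S$ and $D=f(a_0)$ on $[0,a_0]$. This function is positive, continuous and nonincreasing.

On a gap $(a,b)$, consider $u=f-D$. It vanishes at $a$ and $b$, it is not identically zero, and by \eqref{moments} it changes sign at least twice. Since $u''=f''$ has only two zeros, $u$ has exactly four zeros in $[a,b]$, all simple. Let $t_1<t_2<t_3$ be critical points of $u$ that separate them. The zeros of $u''$ lie in $(t_1,t_2)$ and $(t_2,t_3)$, so $u''<0$ on $[a,t_1]$ and on $[t_3,b]$. It follows that $u'(a)>0>u'(b)$, and that $u$ has the successive signs $+,-,+$.

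The inequalities for $u'$ say that $D'(a+)<f'(a)$ and $D'(b-)>f'(b)$. So the slope of $D$ drops strictly at every endpoint of a gap that lies in $(0,1)$. It also drops at $a_0$ if $a_0>0$, since $f'(a_0)<0$. In the interior of $S$ we have $D''=f''<0$. Hence $D$ is concave, and the measure induced by $-D'$ on $[0,1)$ has support $S\setminus\{1\}$.

Let $g$ be given by \eqref{g}. By \eqref{moments}, $g=g'=0$ on $S$. In a gap, $g''$ has the signs $+,-,+$. Thus $g$ is positive on the two outer pieces by convexity, and on the middle piece by concavity. On $[0,a_0)$ we have $g''=\xi''(a_0)-\xi''>0$, so $g>0$ there. Finally, set $h=\sqrt{-g'(0)}$, which vanishes exactly when $a_0=0$. Lemma \ref{crit} applies, and $\Gamma=T=S$. \qed

\subsection{Proof of Theorem \ref{thm3}}

Set $r=1-c_*/k$ and $q_j=ru_j$. Then $\lambda:=\sum_j(1-q_j)\le2c_*$. We work on $[0,r]$ and rescale at the end. Since $L''=(1-s)^{-2}$, the function $D(s)=1-s$ corresponds to $g=L-\xi$. We therefore look for an even mixture that touches $L$ from below at $0,q_1,\dots,q_k$.

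\textbf{Step 1: an even series.} Let
\[
B(s)=\prod_{j=1}^k\Bigl(\frac{q_j-s}{1-q_js}\Bigr)^2,\qquad w(s)=\tfrac12(1-s)^2(2+s)=1-\tfrac32s+\tfrac12s^3 .
\]
For complex $|s|\le1$ we have $|1-s|\le2|1-q_js|$, and consequently
\[
|B(s)-1|\le\frac{8\lambda}{|1-s|},\qquad|B'(s)|\le\frac{16\lambda}{|1-s|^2}.
\]
So $wB-w$ and its derivative are bounded by $C\lambda$ on the closed unit disc. Since $w(s)+w(-s)=2$, for small $c_*$ the function
\[
\chi(s)=\frac{2w(s)B(s)}{w(s)B(s)+w(-s)B(-s)}
\]
is analytic there and satisfies $|(\chi-w)'|\le C\lambda$. The functions $\chi-1$ and $\chi-w$ are odd, and the second vanishes at $\pm1$. Hence $|\chi-w|\le C\lambda|1-s^2|$.

Let $L_o(s)=\frac12(L(s)-L(-s))$ be the odd part of $L$, and define
\[
\Xi=L-\chi L_o=(L-L_o)-(\chi-1)L_o .
\]
This function is even and vanishes at $0$. To estimate its coefficients $\Xi_n$, we compare it with $L-wL_o$. For even $n$, the coefficient of $s^n$ in the latter equals $1/2$ if $n=2$, equals $3/4$ if $n=4$, and equals
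\[
\frac1n+\frac3{2(n-1)}-\frac1{2(n-3)}\qquad\text{if }n\ge6 .
\]
In every case it lies in $[1/n,3/n]$. Next, $L_o'=s^2/(1-s^2)$ gives $|((\chi-w)L_o)'|\le C\lambda(1+|L_o|)$ in the disc. Since $L_o\in H^2$, the $n$th coefficient of $(\chi-w)L_o$ is at most $C\lambda/n$ in absolute value. We can thus fix $c_*$ so that
\begin{equation}\label{Xi}
\frac1{2n}\le\Xi_n\le\frac4n\qquad\text{for all even }n\ge2 .
\end{equation}
On $[0,r]$, the function $L-\Xi=\chi L_o$ is nonnegative. Its zeros are a triple zero at $0$ and a double zero at each $q_j$.

\textbf{Step 2: truncation.} Let $y=s^{2k}$, and let $J\ge2k+2$ be an integer. For $0\le s<1$ write
\[
\sum_{n>2kJ}\Xi_ns^n=y^2\Theta(y),\qquad\Theta(y)=\sum_{n>2kJ}\Xi_ny^{n/(2k)-2}.
\]
All exponents exceed $2k$, so the derivatives of $\Theta$ up to order $2k$ are nonnegative and nondecreasing on $[0,1)$. Define the universal constant $\delta$ by $1-2\delta=e^{-2c_*}$. Then $y\le1-2\delta$ for $s\le r$. For such $y$ and $i\le2k$, Taylor's formula and \eqref{Xi} give
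\[
\frac{\Theta^{(i)}(y)}{i!}\le\delta^{-i}\,\Theta(1-\delta)\le C\delta^{-2k}(1-\delta)^J .
\]
Let $\Theta_1$ be the polynomial of degree less than $2k$ that matches $\Theta$ and $\Theta'$ at the points $q_j^{2k}$. By Newton's interpolation formula, its coefficients are at most $C4^k\delta^{-2k}(1-\delta)^J$ in absolute value. By the remainder formula, $\Theta-\Theta_1\ge0$, since $\Theta^{(2k)}\ge0$ and every node is doubled. Put
\[
\tilde\Xi(s)=\sum_{n\le2kJ}\Xi_ns^n+y^2\Theta_1(y).
\]
The second term has degree at most $2k(2k+1)$. Take $J=Ck$ with $C$ large. Then by \eqref{Xi}, the even polynomial $\tilde\Xi$ has a strictly positive coefficient in each degree $2,4,\dots,2kJ$. Moreover,
\[
g_0:=L-\tilde\Xi=\chi L_o+y^2(\Theta-\Theta_1)\ge\chi L_o\qquad\text{on }[0,r].
\]
Thus $g_0$ and $g_0'$ vanish at $0,q_1,\dots,q_k$, and $g_0>0$ elsewhere. In addition, $g_0''(q_j)>0$, and $g_0(s)\ge s^3/4$ near $0$.

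\textbf{Step 3: creating the atoms.} For small $t>0$, let
\[
D_t(s)=1-s-t\sum_{j<k}(s-q_j)_+ ,
\]
and define $L_t$ on $[0,r]$ by $L_t''=D_t^{-2}$ and $L_t(0)=L_t'(0)=0$. Then $L_t=L$ on $[0,q_1]$, and $L_t\to L$ in $C^2[0,r]$ as $t\to0$. Let $\Pi_t$ be the linear combination of $s^4,s^6,\dots,s^{4k+2}$ that matches $L_t-L$ and its derivative at $q_1,\dots,q_k$. It exists by Hermite interpolation in the variable $s^2$, and its coefficients tend to $0$ with $t$.

The function $g_t=L_t-\tilde\Xi-\Pi_t$ and its derivative vanish at $0,q_1,\dots,q_k$. For small $t$, it is positive at all other points of $[0,r]$. Near $0$ this follows from $g_t=g_0-\Pi_t\ge s^3/4-o(1)s^4$. Near $q_j$ it follows from $g_0''(q_j)>0$ and $C^2$ convergence, and elsewhere from uniform convergence. For small $t$, the coefficients of $\tilde\Xi+\Pi_t$ also remain positive. Fix such a $t$ and set
\[
\xi(s)=(\tilde\Xi+\Pi_t)(rs),\qquad D(s)=D_t(rs)/r .
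\]
The function \eqref{g} is then $g(s)=g_t(rs)$. Lemma \ref{crit} applies with $h=0$ and gives
\[
\rho_*=\delta_0+t\sum_{j<k}\delta_{u_j},\qquad T=\Gamma=\{0,u_1,\dots,u_k\}.
\]
The degree of $\xi$ is $2kJ\le Ck^2$. \qed

\begin{remark}\label{odd}\rm
Suppose that odd terms are allowed, and let $0<u_1<\dots<u_k=1$ be arbitrary. Put $q_j=ru_j$, and let $\tilde\Xi$ be the polynomial of degree at most $2k+1$ that matches $L$ and $L'$ at $0,q_1,\dots,q_k$. As $r\to0$, it tends to the Taylor polynomial of $L$. So for small $r$ its coefficients of degrees $2,\dots,2k+1$ are positive. Since $L^{(2k+2)}>0$, the difference $L-\tilde\Xi$ is $s^2\prod_j(s-q_j)^2$ times a positive continuous function. Step 3 now applies with $\Pi_t$ in the span of $s^2,\dots,s^{2k+1}$. It produces a mixture of degree $2k+1$ with $\Gamma=\{0,u_1,\dots,u_k\}$ at $h=0$.
\end{remark}

\subsection{Proof of Proposition \ref{orth}}

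$(i)$ We have $0\in\Gamma$ and $g''(0)=D(0)^{-2}>0$. So $0$ is isolated in $T$, and $\gamma_*(0)>0$. Let $q$ be the next point of $T$. On $[0,q]$ we can write $D(s)=\gamma_*(0)(a-s)$. Here $a>1$, because $D$ is concave and $D(1)>0$. Hence
\[
g(s)=\gamma_*(0)^{-2}L(s/a)-\xi(s)\qquad\text{on }[0,q].
\]
Since $g(q)=g'(q)=0$, the point $x=q/a$ satisfies
\[
\frac{xL'(x)}{L(x)}=\frac{q\xi'(q)}{\xi(q)}\ge p .
\]
Thus $q>x\ge q_p$, and $T$ misses $(0,q_p]$. The claim follows from Lemma \ref{sandwich}, a finite covering of $[\varepsilon,q_p]$, and the symmetry $H_N(-\sigma)=H_N(\sigma)$.

$(ii)$ The function $L(s)/s^p$ attains its minimum $\alpha_*>0$ over $(0,1)$ only at $q_p$. For large even $P$ and $0\le\beta\le4\log P$, set
\[
\alpha(\beta)=\min_{0<s\le\theta}\frac{L(s)-\beta s^P}{s^p},\qquad G_\beta(s)=L(s)-\alpha(\beta)s^p-\beta s^P .
\]
As $P\to\infty$, we have $\alpha(\beta)\to\alpha_*$ uniformly in $\beta$. The minimum of $G_\beta$ over $[\theta,1)$ is continuous in $\beta$. It is positive for $\beta=0$. It is negative for $\beta=4\log P$, as one sees by taking $s=1-1/P$. Choose $\beta$ so that it vanishes.

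Then $G_\beta\ge0$ on $[0,1)$, with zeros at some $q\in(0,\theta]$ and $r\in[\theta,1)$. Since $G_\beta\to L-\alpha_*s^p$ locally uniformly on $[0,1)$, we have $r\to1$. Since $G_\beta/s^p\to L/s^p-\alpha_*$ uniformly on $(0,\theta]$, we have $q\to q_p$. Take
\[
\xi(s)=\alpha(\beta)(rs)^p+\beta(rs)^P,\qquad D(s)=(1-rs)/r .
\]
These satisfy Lemma \ref{crit} with $h=0$ and $g(s)=G_\beta(rs)$. Hence $q/r\in T\subset\Sigma$. For large $P$ we have $q/r<\theta$, and part $(i)$ gives $q/r>q_p$. \qed

\end{document}
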